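# A Short Convergence Proof for Linear Self-Attention with Task Descriptors

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang & Ge (2024) study one layer of linear self-attention on linear regression prompts that carry the input mean as a task descriptor. Their main theorem says that, in the infinite-sample limit, gradient flow from a balanced initialization with positive semidefinite (PSD) blocks converges to an explicit zero-loss minimizer. We give a short, self-contained proof. We write the loss as a least-squares problem in the product of a scalar and a matrix, and we keep the scalar away from zero by following a single eigen-coordinate of the matrix. The proof works at every initialization scale, whereas the original argument needs a small one, and it gives an exponential rate. From the same initialization, it also gives convergence to a global minimizer for every finite number of examples.

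## 1. Introduction

Language models can solve a new task from a prompt that describes the task and gives a few examples (Brown et al., 2020). Linear regression is a standard model problem for this in-context learning (ICL) ability (Garg et al., 2022). There, a layer of linear self-attention (LSA) can implement a step of preconditioned gradient descent (Von Oswald et al., 2023; Ahn et al., 2023), and gradient flow finds such weights from a small, structured initialization (Zhang et al., 2024). Huang & Ge (2024) add a task descriptor, the mean of the inputs. Their Theorem 3.1 says that the trained layer learns to subtract this mean from its keys.

Their proof follows the plan of Zhang et al. (2024): the layers stay balanced, the value weight stays away from zero, and a gradient inequality gives convergence. The last two steps are long. They split the loss in two, evaluate Gaussian moments up to order six, prove three coefficient bounds, and combine two reparameterizations. The second step (their Lemma A.2) also assumes a small initialization, which the theorem does not. A later conference version (Huang & Ge, 2025) also reports convergence. Our numbering and comparisons refer to the workshop text, and we have not checked the proofs of the later version.

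We keep the plan and replace both long steps. The gradient inequality comes from comparing the linear and cubic terms of one polynomial. The lower bound on the value weight comes from one scalar differential equation, at any scale.

Several ingredients are known. Zhang et al. (2025) view LSA as a two-layer linear network. The balance law appears in Arora et al. (2018) and Du et al. (2018). Deducing exponential decay from a lower bound on the weights is a standard use of the inequality of Polyak (1963); see Min et al. (2021) and, for recent work on two-layer linear networks, Zhang & Peyré (2026). Closest to our lower bound are the invariant-region arguments of Eftekhari (2020) and Chen et al. (2022) for linear networks with a one-neuron layer. They assume whitened data, which we do not have. Kunin et al. (2024) solve the whitened single-neuron model exactly and note that almost every initialization reaches a global minimum. That does not decide the present question, since balanced initializations form a null set. Our proof is self-contained and invokes no theorem from these papers.

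## 2. Setup: Linear Regressions with a Varying Mean

We use the setting of Huang & Ge (2024). Fix a positive definite $\Lambda\in\mathbb R^{d\times d}$. They take it diagonal, which we do not need. A task consists of independent vectors $\mu,w\sim\mathcal N(0,I_d)$. Given the task, the examples $x_1,\dots,x_n$ and the query $x$ are i.i.d. from $\mathcal N(\mu,\Lambda)$, and $y_i=w^\top x_i$. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

**Embedding matrix.** Every column contains the descriptor $\mu$:

$$E=\begin{pmatrix}\mu&\cdots&\mu&\mu\\ x_1&\cdots&x_n&x\\ y_1&\cdots&y_n&0\end{pmatrix}.$$

**Model architecture.** The weights $W=(W^{KQ},W^{PV})$ are two square matrices of size $2d+1$. The prediction $\hat y$ is the bottom-right entry of

$$E+W^{PV}\,\frac{EE^\top}{n}\,W^{KQ}E .$$

For $u\in\mathbb R$ and a matrix $U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}$ with $d\times d$ blocks, let $W(u,U)$ denote the weights

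$$W^{KQ}=\begin{pmatrix}U&0\\0&0\end{pmatrix},\qquad W^{PV}=\begin{pmatrix}0_{2d\times 2d}&0\\0&u\end{pmatrix}.$$

**Initialization.**

**Assumption 2.1** (Initialization). The flow starts at $W(\sigma,\Sigma)$, where the four blocks $\Sigma_{ij}$ are symmetric PSD and $\sigma^2=\sum_{i,j}\|\Sigma_{ij}\|^2$ with $\sigma>0$.

The workshop text prints $\sigma$ in place of $\sigma^2$. This is a misprint: its Lemma A.1 uses the form above, and Remark 3.2 shows that the stated limit requires it.

**Training procedure.** Let $L_n(W)=\frac12\mathbb E(\hat y-w^\top x)^2$ and $L_\infty=\lim_{n\to\infty}L_n$. As in the original theorem, the infinite-sample gradient flow is

$$\dot W=-\nabla L_\infty(W).\tag{1}$$

## 3. Gradient Flow Converges at Every Initialization Scale

Define

$$B=\begin{pmatrix}0&-\Lambda^{-1}\\0&\Lambda^{-1}\end{pmatrix},\qquad w^*=\|B\|^{1/2}=\big(2\|\Lambda^{-1}\|^2\big)^{1/4}.$$

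**Theorem 3.1** (Main result; Theorem 3.1 of Huang & Ge, 2024). *Under Assumption 2.1, the flow (1) exists for all $t\ge0$ and converges to $W_*=W(w^*,B/w^*)$. This point is a global minimizer of $L_\infty$, and $\lim_{n\to\infty}L_n(W_*)=0$. Moreover, the convergence is exponentially fast.*

**Remark 3.2** (Normalization). The flow conserves $c=u^2-\|U\|^2$, which is zero at $W_*$. With the printed normalization $\sigma=\|\Sigma\|^2$ we have $c=\sigma^2-\sigma$, so $W_*$ can be the limit only if $\sigma=1$. Theorem 3.1 covers that case.

Our proof also handles every $\sigma>\|\Sigma\|>0$, including the printed example $\Sigma_{ij}=I_d$, $\sigma=4d$. The only change is that $w^*$ becomes the positive root of $(w^*)^4-c\,(w^*)^2=\|B\|^2$.

**Why one coordinate is enough.** The loss turns out to be a quadratic form in $uU-B$, so the only danger is that $u$ tends to zero and learning stalls. The original proof excludes this by showing that the initial loss is below the loss at $u=0$, which is false for large $\sigma$. We look instead at the coordinates $a$ of $U$ and $b$ of $B$ along an eigenvector of the quadratic form, with eigenvalue $h>0$. They satisfy

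$$\dot a=hu\,(b-ua).$$

The PSD assumption provides an eigenvector with $a(0)>0$ and $b>0$. This coordinate is pushed upward whenever it is small, and balance gives $u\ge a$.

The same reasoning applies before the limit in $n$ is taken.

**Corollary 3.3** (Finite samples). *Under Assumption 2.1, for every $n\ge1$ the flow $\dot W=-\nabla L_n(W)$ converges to a global minimizer of $L_n$.*

Complete proofs are in Appendix A.

## 4. Conclusions and Limitations

The convergence theorem for LSA with task descriptors follows from a least-squares identity, a kernel computation and a scalar differential equation. No restriction on the initialization scale is needed. Our rate is not explicit, and it depends on $d$, $\Lambda$ and the initialization. We prove no convergence result for $\sigma<\|\Sigma\|$. Like the original theorem, ours concerns the population loss, merged weight matrices, and a descriptor repeated in every column.

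## References

Ahn, K., Cheng, X., Daneshmand, H., and Sra, S. Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*, 2023.

Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

Brown, T. B., et al. Language models are few-shot learners. *NeurIPS*, 2020.

Chen, K., Lin, D., and Zhang, Z. Global convergence analysis of deep linear networks with a one-neuron layer. arXiv:2201.02761, 2022.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Eftekhari, A. Training linear neural networks: Non-local convergence and complexity results. *ICML*, 2020.

Garg, S., Tsipras, D., Liang, P., and Valiant, G. What can transformers learn in-context? A case study of simple function classes. *NeurIPS*, 2022.

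Huang, R. and Ge, R. Task descriptors help transformers learn linear models in-context. *1st Workshop on In-Context Learning at ICML*, 2024.

Huang, R. and Ge, R. Task descriptors help transformers learn linear models in-context. *ICLR*, 2025.

Kunin, D., Raventós, A., Dominé, C., Chen, F., Klindt, D., Saxe, A., and Ganguli, S. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. *NeurIPS*, 2024.

Min, H., Tarmoun, S., Vidal, R., and Mallada, E. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.

Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Von Oswald, J., Niklasson, E., Randazzo, E., Sacramento, J., Mordvintsev, A., Zhmoginov, A., and Vladymyrov, M. Transformers learn in-context by gradient descent. *ICML*, 2023.

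Zhang, R., Frei, S., and Bartlett, P. L. Trained transformers learn linear models in-context. *Journal of Machine Learning Research*, 25(49):1–55, 2024.

Zhang, S. Y. and Peyré, G. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

Zhang, Y., Singh, A. K., Latham, P. E., and Saxe, A. Training dynamics of in-context learning in linear attention. *ICML*, 2025.

## A. Omitted Proofs

### A.1. Proof of the Main Theorem

Put $P=\mu\mu^\top$ and $S=\Lambda+P=\mathbb E[xx^\top\mid\mu]$. Define a random vector, linear in $U$, by

$$\mathcal A(U)=P(U_{11}\mu+U_{12}x)+S(U_{21}\mu+U_{22}x).$$

Let $H$ be the self-adjoint PSD operator on $2d\times2d$ matrices given by $\langle U,HV\rangle=\mathbb E[\mathcal A(U)^\top\mathcal A(V)]$. We never need its entries. Since $S-P=\Lambda$, we have

$$\mathcal A(B)=(S-P)\Lambda^{-1}x=x.\tag{2}$$

The first lemma reduces training to a least-squares problem.

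**Lemma A.1.** *Started at a point $W(u,U)$, the flow (1) keeps this form, and $(u,U)$ follows the gradient flow of*

$$F(u,U):=L_\infty(W(u,U))=\tfrac12\big\langle uU-B,\;H(uU-B)\big\rangle.\tag{3}$$

The second gives the two facts about $H$ that we use.

**Lemma A.2.** *(i) The range of $H$ is $\mathcal S=\{U:U_{11}=U_{11}^\top\}$, so $H$ is positive definite on $\mathcal S$. (ii) If $\Sigma\neq0$ has symmetric PSD blocks, then $\langle\Sigma,HB\rangle>0$.*

The third contains all the dynamics.

**Lemma A.3.** *Let $H$ be any self-adjoint positive definite operator on a finite-dimensional Euclidean space, let $B$ be any vector of that space, and let $F$ be the quadratic expression in (3). Suppose that $u(0)\ge\|U(0)\|$ and $\langle U(0),HB\rangle>0$. Then the gradient flow of $F$ exists for all $t\ge0$, the quantity $u^2-\|U\|^2$ is constant, $u$ stays positive, and $uU\to B$ exponentially fast.*

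*Proof of Theorem 3.1.* By Lemma A.1 it suffices to study the gradient flow of $F$ from $(\sigma,\Sigma)$. Both $\Sigma$ and $B$ lie in $\mathcal S$, and so does $\nabla_UF=uH(uU-B)$. Hence the flow takes place in $\mathbb R\times\mathcal S$. By Lemma A.2, we may apply Lemma A.3 on $\mathcal S$. It gives $u=\|U\|>0$ at all times and $uU\to B\ne0$. Therefore

$$u=\|uU\|^{1/2}\to w^*,\qquad U=\frac{uU}{u}\to\frac{B}{w^*},$$

both exponentially fast. Finally, $L_\infty(W_*)=0$ by (3), and $L_\infty\ge0$ everywhere. ∎

For Remark 3.2, use $u^4-cu^2=\|uU\|^2$ in place of $u=\|uU\|^{1/2}$.

*Proof of Lemma A.1.* Let $v=\binom{\mu}{x}$. Write the last row of $W^{PV}$ as $(p^\top,u)$ and the first $2d$ columns of $W^{KQ}$ as $\binom{U}{k^\top}$. Write $EE^\top/n=\begin{pmatrix}M&g\\g^\top&\gamma\end{pmatrix}$ with $\gamma$ a scalar. Multiplying out gives

$$\hat y=g^\top(uU+pk^\top)v+(p^\top MU+u\gamma k^\top)v.\tag{4}$$

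Given $(\mu,w,x)$, the matrix $EE^\top/n$ is an average of $n$ i.i.d. matrices plus a query term of order $1/n$. All moments are finite, so replacing $M,g,\gamma$ by the conditional means of the i.i.d. terms changes $\hat y$ by $O(n^{-1/2})$ in $L^2$. Thus $L_\infty$ exists and is obtained by this replacement, under which $g$ becomes $\binom{Pw}{Sw}$. In particular, $L_\infty$ is a polynomial in $W$, and solutions of (1) are unique.

For finite or infinite $n$, the vector $g$ and the target $w^\top x$ are odd in $w$, while $M$ and $\gamma$ are even. Since $w$ is symmetric and independent of the inputs, the cross term vanishes:

$$2L_n(W)=\mathbb E\big(g^\top(uU+pk^\top)v-w^\top x\big)^2+\mathbb E\big((p^\top MU+u\gamma k^\top)v\big)^2.\tag{5}$$

This is unchanged by $(p,k)\mapsto(-p,-k)$, so its gradient in $(p,k)$ vanishes at $p=k=0$. Only $u,U,p,k$ occur in (5). Hence the gradient is tangent to the subspace of weights $W(u,U)$, and the flow stays there.

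On this subspace, with $n=\infty$, we have $\hat y=u\,w^\top\mathcal A(U)$. Averaging over $w$ and using (2),

$$L_\infty=\tfrac12\mathbb E\|u\mathcal A(U)-x\|^2=\tfrac12\mathbb E\|\mathcal A(uU-B)\|^2,$$

which is (3). ∎

*Proof of Lemma A.2.* (i) We have $HU=0$ exactly when $\mathcal A(U)=0$ almost surely. Since $(\mu,x)$ has a density, this means that the polynomial

$$\mathcal A(U)=\Lambda(U_{21}\mu+U_{22}x)+\mu\,\big[\mu^\top(U_{11}+U_{21})\mu+\mu^\top(U_{12}+U_{22})x\big]$$

vanishes identically. Its linear part vanishes exactly when $U_{21}=U_{22}=0$. Its cubic part then vanishes exactly when $U_{12}=0$ and $U_{11}$ is antisymmetric. The range of $H$ is the orthogonal complement of this kernel, which is $\mathcal S$.

(ii) This sign computation also underlies inequality (43) of Huang & Ge (2024). Use (2) and average over $x$ given $\mu$:

$$\langle\Sigma,HB\rangle=\mathbb E[x^\top\mathcal A(\Sigma)]=\mathbb E\operatorname{tr}\big(\Sigma_{11}P^2+\Sigma_{12}SP+\Sigma_{21}PS+\Sigma_{22}S^2\big).$$

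The matrix $Q=\mathbb EP^2=\mathbb E[\|\mu\|^2\mu\mu^\top]$ is positive definite. Since $\mathbb EP=I_d$, so are

$$\mathbb E[SP]=\mathbb E[PS]=\Lambda+Q\qquad\text{and}\qquad\mathbb ES^2=\Lambda^2+2\Lambda+Q.$$

Each of the four traces is therefore nonnegative, and it is positive when its block $\Sigma_{ij}$ is nonzero. ∎

*Proof of Lemma A.3.* The flow is

$$\dot U=-uH(uU-B),\qquad\dot u=-\langle U,H(uU-B)\rangle.$$

Thus $u\dot u=\langle U,\dot U\rangle$, so $u^2-\|U\|^2$ is constant and $|u|\ge\|U\|$. Since $F$ is nonincreasing and $H$ is positive definite, $\|uU\|$ is bounded. Then $\|U\|^2\le\|uU\|$ is bounded, and hence so is $u$. The flow therefore exists for all time, with $|u|\le R$ for some $R>0$.

Expand $\langle U(0),HB\rangle>0$ in an orthonormal eigenbasis of $H$. Some term is positive. After a change of sign if needed, we get a unit eigenvector $e$, with eigenvalue $h>0$, such that $a=\langle U,e\rangle$ and $b=\langle B,e\rangle$ satisfy $a(0)>0$ and $b>0$. At all times,

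$$\dot a=hu\,(b-ua),\qquad |u|\ge a.$$

Fix $0<m<\min\{a(0),b/R\}$, and suppose that $a$ first reaches $m$ at time $t_0$. Then $\dot a(t_0)\le0$. On $[0,t_0]$ we have $|u|\ge a\ge m$, so $u$ keeps its initial positive sign. But then

$$\dot a(t_0)\ge h\,u(t_0)\,(b-Rm)>0,$$

a contradiction. Hence $a>m$ at all times, and so $u>m$ at all times.

Let $\lambda>0$ be the least eigenvalue of $H$. Since $H^2\succeq\lambda H$,

$$\dot F\le-\|\dot U\|^2=-u^2\|H(uU-B)\|^2\le-2\lambda m^2F.$$

Therefore $\frac\lambda2\|uU-B\|^2\le F\le F|_{t=0}\,e^{-2\lambda m^2t}$. ∎

This completes the proof of Theorem 3.1.

### A.2. Finite Samples

*Proof of Corollary 3.3.* Define $\mathcal A_n$ as $\mathcal A$, with $P$ and $S$ replaced by $\frac1n\sum_ix_i\mu^\top$ and $\frac1n\sum_ix_ix_i^\top$. Define $H_n$ from $\mathcal A_n$ as $H$ was defined from $\mathcal A$, and put $\Phi(V)=\frac12\mathbb E\|\mathcal A_n(V)-x\|^2$. Equation (5) shows that $L_n(W)\ge\Phi(uU+pk^\top)$, with equality when $p=k=0$. As before, it also shows that the flow keeps the form $W(u,U)$.

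We have $\mathbb E[\mathcal A_n(V)\mid\mu,x]=\mathcal A(V)$. This gives $\mathbb E[x^\top\mathcal A_n(V)]=\langle V,HB\rangle$ and, by Jensen's inequality, $H_n\succeq H$. Also $\mathcal A_n$ vanishes on $\ker H$, because $V_{11}$ enters only through $\mu^\top V_{11}\mu$. So $H_n$ has the same kernel and range as $H$.

Choose $B_n\in\mathcal S$ with $H_nB_n=HB$. Then

$$\Phi(V)=\tfrac12\langle V-B_n,H_n(V-B_n)\rangle+\min\Phi,\qquad\langle\Sigma,H_nB_n\rangle=\langle\Sigma,HB\rangle>0.$$

In particular $B_n\ne0$. The proof of Theorem 3.1 now applies with $(H_n,B_n)$ in place of $(H,B)$. The flow converges to $W(\|B_n\|^{1/2},B_n/\|B_n\|^{1/2})$, where the loss equals $\min\Phi$. Since $L_n\ge\min\Phi$ everywhere, this point is a global minimizer. ∎
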